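# Recursive Identification of Binary-Valued Systems With Optimal Cramér–Rao Remainder Under Minimal Excitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the online identification of binary-valued moving average systems with bounded deterministic regressors and no prior bound on the parameter. The only excitation assumed is that the smallest eigenvalue $\lambda_k$ of the regressor Gram matrix diverges, which is necessary for consistency. A projection-free algorithm with fixed memory and no gain to tune is proposed. For smooth noise, its almost sure and mean square convergence rates are $O(\sqrt{\ln\ln\lambda_k/\lambda_k})$ and $O(1/\lambda_k)$. Moreover, its mean square error matrix equals the Cramér–Rao bound up to a relative error $O(1/\lambda_k)$. This order cannot be improved in general, even offline. Under uniform persistent excitations the absolute remainder is $O(k^{-2})$, against the earlier $O(k^{-3/2}\ln k)$, and the algorithm lags behind the Cramér–Rao bound by a bounded number of observations.

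## I. Introduction

Many sensors report only whether a signal lies below a threshold. Switching gas sensors and one-bit communication links are typical examples [1]. Each such measurement carries little information, so it matters how much of it an online algorithm wastes.

For periodic inputs, empirical measure methods are asymptotically efficient [2]. For non-periodic inputs, Guo and Zhao [3] gave a recursive algorithm that projects onto a known compact set containing the parameter. Ke, Wang, Zhao and Zhang [4] removed the projection, assuming bounded regressors and uniform persistent excitation:

$$\frac1N\sum_{i=k}^{k+N-1}\phi_i\phi_i^\top\ge\delta I_n,\qquad k\ge1.\tag{1}$$

With step-size $\beta/k$, they obtained the almost sure rate $O(\sqrt{\ln\ln k/k})$ and the mean square rate $O(1/k)$ when $\beta\delta\underline f>1/2$. Here $\underline f$ bounds the noise density from below on an interval that depends on the unknown parameter. They asked how to reach these rates automatically, and how to attain the Cramér–Rao bound.

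Efficient algorithms that use a prior bound on the parameter are given in [5], [6], and, for first-order systems, in [7]. For Gaussian noise, Zhang and Guo [6] prove strong consistency when $\ln k=o(\lambda_k)$, and efficiency of the covariance when $\lambda_k\ge ck^\alpha$ with $\alpha>1/2$. The closest work is by Li, Shao, Zhang and Zhao [8], who need no prior bound. Under (1) and Gaussian noise, their error matrix equals the Cramér–Rao bound up to $O(k^{-3/2}\ln k)$, and their bias is $O(\ln k/k)$ [8, Corollary 1]. Offline, consistency under the sole condition $\lambda_k\to\infty$ is known for least squares [9] and for a class of quasi-likelihood estimators [10].

This paper asks how closely a recursive algorithm can approach the Cramér–Rao bound under that sole condition. The difficulty is that each observation must be compressed around a preliminary estimate and then discarded. The compression errors are correlated with the score, and the Cauchy–Schwarz inequality bounds their relative effect only by $O(\lambda_k^{-1/2})$. In addition, the Gram matrix may be arbitrarily ill-conditioned, so no factor depending on $k$ or on its largest eigenvalue can be afforded.

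The contributions are the following.

i) A projection-free algorithm is proposed that needs no bound on the parameter and no excitation constants. The tail estimate and both optimal rates of [4] hold with $k$ replaced by $\lambda_k$, without (1) and without a gain condition (Theorems 2–4).

ii) The main result is
$$\mathcal I_k^{1/2}\,\mathbb E[\tilde\theta_k\tilde\theta_k^\top]\,\mathcal I_k^{1/2}=I_n+O(1/\lambda_k),$$
where $\tilde\theta_k$ is the estimation error and $\mathcal I_k$ is the Fisher information (Theorem 4). The order is optimal (Theorem 5). Under (1), the absolute remainder is $O(k^{-2})$ and the bias is $O(1/k)$.

iii) The correlation between the compression errors and the score is proved to be summable for every admissible regressor sequence (Lemma 5). The proof flips one observation at a time and follows the effect through an energy inequality.

As in [4], the regressors are deterministic, whereas [6], [8] also allow feedback. The main result needs a smoother density than [4], and $O(n^4)$ storage. Appendix B gives the two rates for locally Lipschitz densities with $O(n^2)$ storage. Rougher densities, which [4] permits, are not treated.

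Section II states the problem and Section III the algorithm. Section IV contains the convergence analysis and the lower bounds. Section V gives an example, and Section VI concludes.

### Notation

Write $\|x\|_A^2=x^\top Ax$. The letters $K,c$ denote positive constants, and $Y\ge1$ denotes a random variable with all moments finite. They may change from line to line but never depend on time indices. The relation $X_k=O_*(r_k)$ means $\|X_k\|_{L^p}\le K_pr_k$ for every $p<\infty$. Constants and moment bounds may depend on the noise law, the threshold, the initial value and the regressor sequence. They depend on $\theta$ only through an upper bound on $\|\theta\|$.

## II. Problem formulation

Consider the moving average system with a binary sensor,

$$y_k=\phi_k^\top\theta+d_k,\qquad s_k=I_{\{y_k\le C\}},\qquad k\ge1.$$

The regressor $\phi_k\in\mathbb R^n$ is a function of the inputs, and the threshold $C$ is known. The parameter $\theta\in\mathbb R^n$ is to be estimated from $\{\phi_k,s_k\}$. Put

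$$V_k=I_n+\sum_{i=1}^k\phi_i\phi_i^\top,\qquad\lambda_k=\lambda_{\min}(V_k),\qquad h_k=\phi_k^\top V_k^{-1}\phi_k.$$

**Assumption 1.** The regressors are deterministic, $\|\phi_k\|\le M$, and $\lambda_k\to\infty$.

**Assumption 2.** The noises $d_k$ are i.i.d. with known distribution function $F$. The density $f$ is positive, bounded and locally Lipschitz.

**Assumption 3.** The functions $\ln F$ and $\ln(1-F)$ are six times continuously differentiable, with derivatives of at most polynomial growth, and $f'$ is bounded.

*Remark 1.* The condition $\lambda_k\to\infty$ is necessary. If $\lambda_k\le K$ for all $k$, the nested compact sets $\{v:\|v\|=1,\ v^\top V_kv\le K\}$ have a common point $v$, and $\sum_k(\phi_k^\top v)^2<\infty$. The probabilities of $s_k=1$ under $\theta$ and $\theta+v$ then stay away from $0$ and $1$ and differ by a square-summable sequence. By Kakutani's theorem the two laws are equivalent, so no estimator is consistent at both points.

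*Remark 2.* No moment of the noise is required. The derivatives of $\ln F$ and $\ln(1-F)$ are polynomials in the ratios $f^{(l)}/F$ and $f^{(l)}/(1-F)$. Hence Gaussian, logistic and Student noises, including Cauchy noise, satisfy Assumption 3. Laplacian noise is covered by Appendix B.

Write $t_k=\phi_k^\top\theta$, $F_k=F(C-t_k)$, $f_k=f(C-t_k)$ and $\xi_k=F_k-s_k$. The derivative in $t$ of the log-probability of an observation $s$ is

$$g(s,t)=\frac{f(C-t)\,\big(F(C-t)-s\big)}{F(C-t)\,\big(1-F(C-t)\big)}.$$

Derivatives of $g$ are always taken in $t$. The score and the Fisher information are

$$S_k(x)=\sum_{i=1}^k\phi_i\,g(s_i,\phi_i^\top x),\qquad\mathcal I_k=\sum_{i=1}^k\frac{f_i^2}{F_i(1-F_i)}\phi_i\phi_i^\top.$$

The Cramér–Rao bound is $\mathcal I_k^{-1}$.

## III. Identification algorithm

The algorithm runs a preliminary estimate $a_k$ and stores a cubic approximation $G_k$ of the score. Define

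$$\beta_k=1+\ln\lambda_k,\qquad F^{[\beta]}(x)=F(C)+\int_C^x\max\{f(u),1/\beta\}\,du.$$

Start from any deterministic $a_0\in\mathbb R^n$ and $G_0=0$. At time $k$, put $\tau_k=\phi_k^\top a_{k-1}$.

**Step 1.** Update the preliminary estimate:

$$a_k=a_{k-1}+\beta_kV_k^{-1}\phi_k\big(F^{[\beta_k]}(C-\tau_k)-s_k\big).$$

**Step 2.** Update the polynomial:

$$G_k(x)=G_{k-1}(x)+\phi_kP_k(\phi_k^\top x),\qquad P_k(t)=\sum_{l=0}^3\frac{g^{(l)}(s_k,\tau_k)}{l!}(t-\tau_k)^l.$$

**Step 3.** Output $\hat\theta_k=\mathcal N_k(\mathcal N_k(a_k))$, where, with $H=-\nabla G_k(x)$,

$$\mathcal N_k(x)=\begin{cases}x+H^{-1}G_k(x),&\text{if }H\ge V_k/\lambda_k\text{ and }\|H^{-1}G_k(x)\|\le\lambda_k^{-1/4},\\ x,&\text{otherwise.}\end{cases}$$

Write $\tilde\theta_k=\hat\theta_k-\theta$, $\tilde a_k=a_k-\theta$ and $e_k=\tau_k-t_k$.

*Remark 3.* The map $G_k$ is the gradient of a quartic polynomial. Besides $a_k$ and $V_k$, fewer than $\binom{n+4}{4}$ coefficients are therefore stored. Neither the memory nor the work per step grows with $k$. The tests in Step 3 only reject unreliable Newton steps, and the estimate is not confined to any prescribed set.

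*Remark 4.* Correcting a preliminary estimate is Le Cam's one-step idea, and two-step recursions appear in [6], [8]. The modified distribution function is related to the cut-off in [7]. Slowly expanding bounds as a substitute for prior information are discussed in [6]. Quadratic summaries of the log-likelihood are used in [11], where the result is compared with the full-data maximum likelihood estimate for i.i.d. data. Fixed polynomial summaries are used in [12].

## IV. Convergence

Assumptions 1 and 2 hold throughout this section. Let $\bar\kappa_k=\max\{1,\beta_k\sup f\}$. Since $h_k\le M^2/\lambda_k$, there is $k_0$ such that for all $k\ge k_0$,

$$\bar\kappa_kh_k\le\tfrac18,\qquad\lambda_k\ge\max\{2,M^4\},\qquad f(u)\ge1/\beta_k\ \text{ for }|u-C|\le M\|\theta\|+1.$$

The algorithm does not use $k_0$. For $k\ge k_0$ we have $cV_k\le\mathcal I_k\le KV_k$. The estimates $a_0,\dots,a_{k_0}$ take finitely many values, so they are bounded. The symbol $L_k$ denotes any quantity of the form $K\beta_k^K$.

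We use the intermediate norm $|x|_k=\|V_k^{1/4}x\|$. For all $x\in\mathbb R^n$ and real $c_i$,

$$\|x\|\le\lambda_k^{-1/4}|x|_k,\qquad|x|_k\le\lambda_k^{-1/4}\|x\|_{V_k},\tag{2}$$

$$\sum_{i\le k}(\phi_i^\top x)^4\le nM^2|x|_k^4,\qquad\Big\|\sum_{i\le k}c_i\phi_i\Big\|_{V_k^{-1}}^2\le\sum_{i\le k}c_i^2.\tag{3}$$

The first part of (3) follows from $(\phi_i^\top V_k^{-1/2}\phi_i)^2\le M^2\phi_i^\top V_k^{-1}\phi_i$ and $\sum_{i\le k}\phi_i^\top V_k^{-1}\phi_i\le n$. The second follows from $\sum_{i\le k}\phi_i\phi_i^\top\le V_k$.

A *linear form* is a finite sum $\sum_ic_i\xi_i$ with deterministic coefficients. Its variance is comparable to $\sum_ic_i^2$. By Hoeffding's inequality it is sub-Gaussian, with $L^p$ norm at most $K(p\sum_ic_i^2)^{1/2}$.

### A. Linearized error process

The following four lemmas are proved in Appendix A.

**Lemma 1.** For every $q>1$, $\sum_kL_kh_k^q<\infty$.

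For $k>k_0$, consider the system

$$x_k=x_{k-1}-V_k^{-1}\phi_k(\kappa_kz_k-\nu_k),\qquad z_k=\phi_k^\top x_{k-1},\tag{4}$$

with *slopes* $\kappa_k\in[1,\bar\kappa_k]$, real *inputs* $\nu_k$ and *outputs* $z_k$.

**Lemma 2.** For any such slopes and inputs, and $k>j\ge k_0$,

$$\|x_k\|_{V_k}^2+\frac12\sum_{i=j+1}^kz_i^2\le\|x_j\|_{V_j}^2+5\sum_{i=j+1}^k\nu_i^2,\qquad z_k^2\le2h_k\|x_{k-1}\|_{V_{k-1}}^2.$$

**Lemma 3.** Let the entries of $x_k\in\mathbb R^n$ be linear forms. Suppose there are $r\ge0$ and non-increasing deterministic matrices $0\le Q_k\le KV_k^{-1}$ such that, for $k\ge j\ge k_0$,

$$\mathbb Ex_kx_k^\top\le K\beta_k^rQ_k,\qquad\mathbb E(x_k-x_j)(x_k-x_j)^\top\le K\beta_k^r(Q_j-Q_k).$$

Then there is $Y$ with $\mathbb P\{Y>t\}\le Ke^{-ct}$ such that, for all $k\ge k_0$,

$$\|x_k\|^2\le Y\beta_k^r\,\frac{\ln(1+\beta_k)}{\lambda_k},\qquad|x_k|_k^2\le Y\lambda_k^{-2/5}.$$

**Lemma 4.** Let $\|\cdot\|_{(k)}$ be non-increasing deterministic Euclidean norms on a finite-dimensional space. Let $m_k$ be martingale differences with $\|m_k\|_{(k)}=O_*(\sigma_k)$ and $\sum_k\sigma_k^2<\infty$. Then $\sup_k\|\sum_{i\le k}m_i\|_{(k)}\le Y$.

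Define $\gamma_k(e)=\beta_k\big(F_k-F^{[\beta_k]}(C-t_k-e)\big)$. Step 1 becomes

$$\tilde a_k=\tilde a_{k-1}-V_k^{-1}\phi_k\big(\gamma_k(e_k)-\beta_k\xi_k\big).\tag{5}$$

For $k\ge k_0$ and $|e|\le1$, $F^{[\beta_k]}(C-t_k-e)=F(C-t_k-e)$. Hence, for $k\ge k_0$ and all real $e$,

$$\gamma_k'(e)\in[1,\bar\kappa_k],\qquad\gamma_k'(0)=\beta_kf_k,\qquad|\gamma_k(e)-\beta_kf_ke|\le K\beta_k\min\{|e|,e^2\}.\tag{6}$$

The *linearized error process* $b_k$ is the solution of (4) with $b_{k_0}=0$, slopes $\beta_kf_k$ and inputs $\beta_k\xi_k$. Its outputs are $\bar e_k=\phi_k^\top b_{k-1}$. Put

$$D=\sup_{k\ge k_0}\|\tilde a_k-b_k\|_{V_k}^2+\sum_{k>k_0}(e_k-\bar e_k)^2.$$

**Theorem 1.** The following hold for $k>k_0$.

(a) $\|D\|_{L^p}\le K_qp^q$ for all $p\ge1$ and $q\in(1,2]$.

(b) $\|\tilde a_k\|_{V_k}=O_*(\beta_k)$, both $e_k$ and $\bar e_k$ are $O_*(\beta_k\sqrt{h_k})$, and $\sum_{i\ge1}|e_i|^3\le Y$.

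(c) $|\tilde a_k|_k\le Y\lambda_k^{-1/5}$ and $\lambda_k\|\tilde a_k\|^2\le2D+Y'\beta_k^5$, where $\mathbb P\{Y'>t\}\le Ke^{-ct}$.

*Proof.* For arbitrary real values of the $\xi_i$, Lemma 2 gives

$$\|b_k\|_{V_k}^2+\frac12\sum_{i=k_0+1}^k\bar e_i^2\le5\beta_k^2\sum_{i\le k}\xi_i^2.\tag{7}$$

Thus the linear form $v^\top b_k$ has squared coefficient norm at most $5\beta_k^2\|v\|_{V_k^{-1}}^2$. In particular,

$$\|b_k\|_{V_k}=O_*(\beta_k),\qquad\|\bar e_k\|_{L^p}\le K\beta_k\sqrt{ph_k}.$$

The difference $\tilde a_k-b_k$ solves (4). Its slopes are the secant slopes of $\gamma_k$ between $\bar e_k$ and $e_k$, and its inputs are $\beta_kf_k\bar e_k-\gamma_k(\bar e_k)$. By Lemma 2 and (6),

$$D\le K+K\sum_{k>k_0}\beta_k^2|\bar e_k|^{2q}.$$

Minkowski's inequality and Lemma 1 give (a). Since $(e_k-\bar e_k)^2\le2h_kD$, part (b) follows, using Lemma 1 with $q=3/2$ for the sum.

For (c), write

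$$v^\top(b_k-b_j)=-\sum_{i=j+1}^k(v^\top V_i^{-1}\phi_i)\,\beta_i(f_i\bar e_i-\xi_i).$$

The Sherman–Morrison formula gives $V_i^{-1}\phi_i\phi_i^\top V_i^{-1}\le V_{i-1}^{-1}-V_i^{-1}$. By Cauchy–Schwarz and (7), this form has squared coefficient norm at most $K\beta_k^4v^\top(V_j^{-1}-V_k^{-1})v$. So Lemma 3 applies to $b_k$ with $Q_k=V_k^{-1}$ and $r=4$. Together with (a) and (2), it yields (c). ∎

### B. Estimate of the distribution tail

Assumption 3 is also in force for the rest of Section IV.

**Theorem 2.** For every $\varrho>0$ and $\varepsilon\in(0,1)$,

$$\mathbb P\Big\{\sup_{j\ge k}\|\tilde\theta_j\|\ge\varrho\Big\}=O\big(\exp(-\lambda_k^{1-\varepsilon})\big).$$

*Proof.* Step 3 ensures $\|\hat\theta_j-a_j\|\le2\lambda_j^{-1/4}$. By Theorem 1(c), for large $k$ the event implies $D\ge c\lambda_k$ or $Y'\ge c\lambda_k/\beta_k^5$. Theorem 1(a) and Markov's inequality give $\mathbb P\{D\ge t\}\le K\exp(-ct^{1/q})$. Choose $q$ with $1/q>1-\varepsilon$. ∎

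### C. Almost sure convergence rate

The compression error of observation $i$ is

$$R_i(z)=P_i(t_i+z)-g(s_i,t_i+z).$$

By Theorem 1(b), $\sup_i|e_i|\le Y$. Taylor's theorem and Assumption 3 then give

$$|R_i^{(l)}(z)|\le Y(|e_i|+|z|)^{4-l},\qquad i\ge1,\quad|z|\le1,\quad0\le l\le3.\tag{8}$$

**Theorem 3.** There is $\varrho_0>0$ such that, almost surely for all large $k$, the equation $S_k(x)=0$ has exactly one root $\theta_k^{\rm ML}$ with $\|x-\theta\|\le\varrho_0$. Moreover,

$$\hat\theta_k-\theta_k^{\rm ML}=O\Big(\frac1{\lambda_k}\Big),\qquad\tilde\theta_k=O\Big(\sqrt{\frac{\ln\ln\lambda_k}{\lambda_k}}\Big),\qquad\text{a.s.}$$

*Proof.* We first bound the score and its derivative at $\theta$. Let $x_k^\circ=\mathcal I_k^{-1}S_k(\theta)$. Its covariance is $\mathcal I_k^{-1}$, and for $j\le k$ that of $x_k^\circ-x_j^\circ$ is $\mathcal I_j^{-1}-\mathcal I_k^{-1}$. Lemma 3 with $r=0$ gives

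$$\|x_k^\circ\|^2\le Y\ln(1+\beta_k)/\lambda_k,\qquad|x_k^\circ|_k\le Y\lambda_k^{-1/5}.\tag{9}$$

By the information identity,

$$A_k:=\nabla S_k(\theta)+\mathcal I_k=\sum_{i\le k}\eta_i\phi_i\phi_i^\top,$$

where the $\eta_i$ are independent, bounded and centered. The Frobenius norms $\|A\|_{(k)}=\|V_k^{-1/2}AV_k^{-1/4}\|_F$ are non-increasing in $k$, because $V_k^{-1}$ and $V_k^{-1/2}$ are. Also $\|\phi_k\phi_k^\top\|_{(k)}^2\le Mh_k^{3/2}$. Lemmas 1 and 4 yield

$$\|A_kx\|_{V_k^{-1}}\le Y|x|_k\qquad\text{for all }k,x.\tag{10}$$

Next we compare $G_k$ and $S_k$ on $\mathcal B_k=\{x:|x-\theta|_k\le1\}$, where $|\phi_i^\top(x-\theta)|\le M\lambda_k^{-1/4}\le1$. For $x,x'\in\mathcal B_k$, (3), (8) and $\sum_i|e_i|^3\le Y$ give

$$\|G_k(x)-S_k(x)\|\le Y,\qquad\big\|V_k^{-1/2}(\nabla G_k-\nabla S_k)(x)V_k^{-1/2}\big\|\le Y\lambda_k^{-3/4},\tag{11}$$

$$\|G_k(x')-G_k(x)-\nabla G_k(x)(x'-x)\|_{V_k^{-1}}\le Y|x'-x|_k^2.\tag{12}$$

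For (12) we used $|P_i''|\le Y$ on $[t_i-1,t_i+1]$ and both parts of (3). The same inequality holds for $S_k$. Finally, for $\|x-\theta\|\le1$, (2) and (10) give

$$\big\|V_k^{-1/2}(\nabla S_k(x)+\mathcal I_k)V_k^{-1/2}\big\|\le Y\lambda_k^{-1/4}+K\|x-\theta\|.\tag{13}$$

Now work on $\Omega_k=\{\lambda_k\ge Y_0\}$. Here $Y_0>\lambda_{k_0}$ is a large constant times a large power of the maximum of the finitely many variables $Y$ in this proof. It has all moments finite. By (11) and (13), for a small fixed $\varrho_0$,

$$-\nabla S_k\ge cV_k\ \text{ on }\{\|x-\theta\|\le\varrho_0\}\supseteq\mathcal B_k,\qquad-\nabla G_k\ge cV_k\ \text{ on }\mathcal B_k.$$

We have $S_k(\theta)+\nabla S_k(\theta)x_k^\circ=A_kx_k^\circ$. By (9)–(12), both $S_k$ and $G_k$ therefore have $V_k^{-1}$-norm at most $Y\lambda_k^{-1/5}$ at $\theta+x_k^\circ$. Both are gradients of strongly concave functions on $\mathcal B_k$, and $\mathcal B_k$ contains the unit $V_k$-ball around $\theta+x_k^\circ$. The maxima over that ball are thus interior. This gives zeros $\theta_k^{\rm ML}$ of $S_k$ and $\theta_k^G$ of $G_k$, unique in the respective regions of concavity, with

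$$\|\theta_k^G-\theta-x_k^\circ\|_{V_k}\le Y\lambda_k^{-1/5},\qquad\|\theta_k^G-\theta_k^{\rm ML}\|_{V_k}\le K\|G_k(\theta_k^{\rm ML})\|_{V_k^{-1}}\le Y\lambda_k^{-1/2}.\tag{14}$$

By (12), a Newton step from $x\in\mathcal B_k$ ends within $V_k$-distance $Y|x-\theta_k^G|_k^2$ of $\theta_k^G$. By Theorem 1(c), (9) and (14), $a_k\in\mathcal B_k$ and $|a_k-\theta_k^G|_k\le Y\lambda_k^{-1/5}$. The first iterate is therefore within $|\cdot|_k$-distance $Y\lambda_k^{-13/20}$ of $\theta_k^G$, and it lies in $\mathcal B_k$. Both steps have Euclidean length at most $Y\lambda_k^{-9/20}$, so both are accepted on $\Omega_k$. Hence

$$\|\hat\theta_k-\theta_k^G\|_{V_k}\le Y\lambda_k^{-13/10}.\tag{15}$$

Almost surely, $\Omega_k$ occurs for all large $k$. The theorem follows from (9), (14) and (15). ∎

*Remark 5.* If $f$ is log-concave, the log-likelihood is concave and $\theta_k^{\rm ML}$ is the global maximum likelihood estimate.

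### D. Mean square convergence rate

The next lemma is the key to the optimal remainder. Although $S_k(\theta)$ is unbounded in $L^2$, its total correlation with the compression errors stays bounded.

**Lemma 5.** $\displaystyle\sup_k\sum_{i\le k}\big\|\mathbb E[S_k(\theta)R_i(0)]\big\|<\infty$.

*Proof.* Fix a unit vector $v$. Put $\alpha_j=\phi_j^\top v$ and $g_j=g(s_j,t_j)$. By independence,

$$\mathbb E[v^\top S_k(\theta)R_i(0)]=\sum_{j\le i}\alpha_j\mathbb E[g_jR_i(0)].\tag{16}$$

By Lemma 1, it suffices to bound (16) by $L_ih_i^{3/2}$ for $i>k_0$.

We have $R_i(0)=\rho_i(e_i)$, where

$$\rho_i(e)=\sum_{l=0}^3g^{(l)}(s_i,t_i+e)\frac{(-e)^l}{l!}-g_i.$$

Differentiation telescopes to $\rho_i'(e)=-e^3g^{(4)}(s_i,t_i+e)/6$. Consequently,

$$|\rho_i^{(l)}(e)|\le K|e|^{4-l}(1+|e|)^K,\qquad l=0,1,2.\tag{17}$$

The terms of (16) with $j\le k_0$ or $j=i$ are therefore $O(L_ih_i^2)$. From now on, $k_0<j<i$.

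*Step 1: flipping one observation.* Let $a_l^{(j)}$ and $e_l^{(j)}$ be the values of $a_l$ and $e_l$ when $s_j$ is replaced by $1-s_j$. This changes $\xi_j$ by $\sigma_j=2s_j-1$. Put $z_l^{(j)}=\sigma_j(e_l^{(j)}-e_l)$.

For any function $X$ of the observations, averaging over $s_j$ gives the Margulis–Russo type identity

$$\mathbb E[g_jX]=f_j\,\mathbb E\big[X|_{s_j=0}-X|_{s_j=1}\big].$$

The remaining part of (16) is thus

$$\mathbb E\sum_j\alpha_jf_j\sigma_j\big(\rho_i(e_i+\sigma_jz_i^{(j)})-\rho_i(e_i)\big).\tag{18}$$

*Step 2: comparing flips with derivatives.* Fix the observations, and call (4) with slopes $\gamma_l'(e_l)$ the *tangent system*. From a zero initial state, its outputs have the form $z_i=\sum_{k_0<l<i}\Phi_{il}\nu_l$. By Lemma 2,

$$\sum_l\Phi_{il}^2\le10h_i.\tag{19}$$

By (5), the vector $\sigma_j(a_l^{(j)}-a_l)$ vanishes for $l<j$ and equals $\beta_jV_j^{-1}\phi_j$ at $l=j$. Afterwards it solves (4) with secant slopes and zero inputs. Lemma 2 gives

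$$\sum_l(z_l^{(j)})^2\le2\beta_j^2h_j.$$

Since $f'$ is bounded, $\gamma_l'$ is $K\beta_l$-Lipschitz. The same vector therefore also solves the tangent system, with input $\beta_j$ at time $j$ and later inputs bounded by $K\beta_l(z_l^{(j)})^2$. Hence

$$|z_i^{(j)}-\beta_j\Phi_{ij}|\le K\beta_i\sum_{j<l<i}|\Phi_{il}|\,(z_l^{(j)})^2.\tag{20}$$

The right side is at most $L_i\sqrt{h_i}\,h_j$. With (19) and $\sum_jh_j^2<\infty$, this yields

$$\sum_j(z_i^{(j)})^2\le L_ih_i\qquad\text{for every }i>k_0.\tag{21}$$

Now sum (20) over $j$ and apply (21) at each index $l$:

$$\sum_j|z_i^{(j)}-\beta_j\Phi_{ij}|\le L_i\sum_l|\Phi_{il}|h_l\le L_i\sqrt{h_i}.\tag{22}$$

Expand $\rho_i$ to first order in (18). By (17), (21), (22) and Theorem 1(b), expression (18) equals

$$\mathbb E[\rho_i'(e_i)\,\dot e_i]+O(L_ih_i^2),\qquad\dot e_i:=\sum_j\Phi_{ij}\beta_jf_j\alpha_j.$$

Since $\rho_i'(e_i)=O_*(L_ih_i^{3/2})$, it remains to prove $\dot e_i=O_*(1)$.

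*Step 3: bounding the derivative.* The variable $\dot e_i$ is the output of the tangent system with zero initial state and inputs $\gamma_j'(0)\alpha_j$. These inputs are not square-summable, so we subtract an explicit approximate solution.

Let $\dot b_j$ solve (4) with $\dot b_{k_0}=0$, slopes $\gamma_j'(0)$ and inputs $-\gamma_j''(0)\alpha_j\bar e_j$. Its outputs $\dot z_j$ are linear forms. By Lemma 2 and (7), their squared coefficient norms are at most $L_jh_j$. Hence $\dot z_j=O_*(L_j\sqrt{h_j})$.

By substitution, $v+\dot b_j$ solves the tangent system with outputs $\alpha_j+\dot z_j$ and inputs $\gamma_j'(0)\alpha_j+\nu_j^*$, where

$$\nu_j^*=\alpha_j\big(\gamma_j'(e_j)-\gamma_j'(0)-\gamma_j''(0)\bar e_j\big)+\big(\gamma_j'(e_j)-\gamma_j'(0)\big)\dot z_j.$$

We have $|\gamma_j'(e)-\gamma_j'(0)-\gamma_j''(0)e|\le K\beta_je^2$, by smoothness for $|e|\le1$ and by the Lipschitz bound otherwise. Therefore

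$$|\nu_j^*|\le K\beta_j\big(|e_j-\bar e_j|+\bar e_j^2+|e_j\dot z_j|\big).$$

Theorem 1 and Lemma 1 give $\sum_{j<i}(\nu_j^*)^2=O_*(L_i)$. Apply Lemma 2 to the difference of the two solutions, which starts from $v$ and has inputs $\nu_j^*$. The result is

$$\dot e_i=\alpha_i+\dot z_i+O_*(L_i\sqrt{h_i})=O_*(1).\qquad∎$$

**Theorem 4.** Under Assumptions 1–3, uniformly for $\theta$ in bounded sets,

$$\mathcal I_k^{1/2}\,\mathbb E[\tilde\theta_k\tilde\theta_k^\top]\,\mathcal I_k^{1/2}=I_n+O(1/\lambda_k),\qquad\mathbb E\tilde\theta_k=O(1/\lambda_k).$$

Moreover, $\mathbb E\|\tilde\theta_k\|^p=O(\lambda_k^{-p/2})$ for every $p\ge1$, and $\mathcal I_k^{1/2}\tilde\theta_k$ converges in distribution to $N(0,I_n)$.

*Proof.* We follow the classical expansion of the likelihood equation (see [14]), keeping track of the compression errors. Put $\epsilon=\lambda_k^{-1/2}$ and $\psi_i=\mathcal I_k^{-1/2}\phi_i$ for $i\le k$. Then $\|\psi_i\|\le K\epsilon$ and $\sum_i\|\psi_i\|^2\le K$. Define

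$$Z=\sum_i\psi_ig_i,\qquad\Delta=\sum_i\psi_iR_i(0),\qquad W=\sum_i\eta_i\psi_i\psi_i^\top,$$

$$\mathcal Q(u)=\frac12\sum_i\mathbb E[g''(s_i,t_i)]\,\psi_i(\psi_i^\top u)^2.$$

We have $\mathbb EZ=0$ and $\mathbb EZZ^\top=I_n$. Hoeffding's inequality gives $Z=O_*(1)$ and $W=O_*(\epsilon)$, while (8) gives $\Delta=O_*(\epsilon)$. The quadratic map $\mathcal Q$ has deterministic coefficients of order $O(\epsilon)$.

Expanding each cubic $P_i$ around $t_i$ gives

$$\mathcal I_k^{-1/2}G_k(\theta+\mathcal I_k^{-1/2}u)=Z+\Delta-u+Wu+\mathcal Q(u)+O_*(\epsilon^2)(1+\|u\|)^3,\tag{23}$$

where the $O_*$ bound is uniform in $u$. The omitted coefficients are bounded as follows.

- In degree one, $\sum_i\|\psi_i\|^2|R_i'(0)|\le Y\epsilon^2\sum_i|e_i|^3\le Y\epsilon^2$.
- In degree two, the centered part of $g''(s_i,t_i)$ contributes $O_*\big((\sum_i\|\psi_i\|^6)^{1/2}\big)=O_*(\epsilon^2)$. Also $\sum_i\|\psi_i\|^3|R_i''(0)|\le Y\epsilon^2(\sum_ie_i^4)^{1/2}\le Y\epsilon^2$.
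- In degree three, $\sum_i\|\psi_i\|^4|P_i'''|\le Y\epsilon^2$.

On $\Omega_k$, let $u^G=\mathcal I_k^{1/2}(\theta_k^G-\theta)$. By (14), $u^G=O_*(1)$ on this event. Since (23) vanishes at $u^G$, we get $u^G=Z+O_*(\epsilon)$. Substituting once more and using (15) gives, on $\Omega_k$,

$$\mathcal I_k^{1/2}\tilde\theta_k=Z+\Gamma+O_*(\epsilon^2),\qquad\Gamma=\Delta+WZ+\mathcal Q(Z)=O_*(\epsilon).\tag{24}$$

To treat the complement, note that any accepted Newton step from $x$ has $V_k$-length at most $\lambda_k\|G_k(x)\|_{V_k^{-1}}$. By (23), this is $O_*(\lambda_k)(1+\|x-\theta\|_{V_k})^3$. Starting from $\|\tilde a_k\|_{V_k}=O_*(\beta_k)$, we obtain $\|\tilde\theta_k\|_{V_k}=O_*(\lambda_k^7)$. Since $\mathbb P(\Omega_k^c)=O(\lambda_k^{-p})$ for every $p$, Hölder's inequality extends (24) to the whole probability space.

The bias and moment bounds follow from (24). So does asymptotic normality, by Lyapunov's central limit theorem for $Z$. Furthermore,

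$$\mathcal I_k^{1/2}\mathbb E[\tilde\theta_k\tilde\theta_k^\top]\mathcal I_k^{1/2}=I_n+\mathbb E[Z\Gamma^\top+\Gamma Z^\top]+O(\epsilon^2).$$

In a third moment of sums of independent centered variables, only terms with three equal time indices survive. Hence, entrywise,

$$\mathbb E[Z_aZ_bW_{cd}]=O\Big(\sum_i\|\psi_i\|^4\Big)=O(\epsilon^2),\qquad\mathbb E[Z_aZ_bZ_c]=O\Big(\sum_i\|\psi_i\|^3\Big)=O(\epsilon).$$

Thus $WZ$ and $\mathcal Q(Z)$ contribute $O(\epsilon^2)$. Finally, Lemma 5 gives

$$\mathbb E[Z\Delta^\top]=\mathcal I_k^{-1/2}\sum_{i\le k}\mathbb E[S_k(\theta)R_i(0)]\,\psi_i^\top=O(\epsilon^2).\qquad∎$$

**Corollary 1.** If (1) also holds, then

$$\mathbb E[\tilde\theta_k\tilde\theta_k^\top]=\mathcal I_k^{-1}+O(k^{-2}).$$

Moreover, there is a fixed integer $m$ such that $\mathbb E[\tilde\theta_{k+m}\tilde\theta_{k+m}^\top]\le\mathcal I_k^{-1}$ for all large $k$.

*Proof.* Under (1), $\lambda_k\ge ck$, which gives the first claim. If $m$ is a multiple of $N$, then (1) and $\mathcal I_k\le KkI_n$ give $\mathcal I_{k+m}\ge(1+cm/k)\mathcal I_k$. By Theorem 4, the error matrix at time $k+m$ is at most $(1+K/k)\mathcal I_{k+m}^{-1}$, with $K$ independent of $m$. Take $m\ge K/c$. ∎

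*Remark 6.* In the terminology of Hodges and Lehmann [15], the deficiency relative to the Cramér–Rao bound is finite. Asymptotic efficiency alone bounds the number of extra observations by $o(k)$, and the remainder in [8] bounds it by $O(\sqrt k\ln k)$.

### E. Optimality of the remainder

For any estimator $T_k$ based on the first $k$ observations, define

$$\mathcal R_k(T_k,\theta)=\mathbb E_\theta\|T_k-\theta\|^2_{\mathcal I_k(\theta)}.$$

By Theorem 4, $\mathcal R_k(\hat\theta_k,\theta)=n+O(1/\lambda_k)$ locally uniformly. The next theorem shows that no estimator gains more than this order throughout a ball, and that a loss of this order can be unavoidable. Biased and offline estimators are included.

**Theorem 5.**

(a) For every ball $U$ there is $K$ such that, for large $k$ and every $T_k$,
$$\sup_{\theta\in U}\mathcal R_k(T_k,\theta)\ge n-K/\lambda_k.$$

(b) There are a system with $n=1$ satisfying (1) and Assumptions 1–3, and a constant $c>0$, such that for large $k$ and every $T_k$,
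$$\sup_{|\theta|\le1}\mathcal R_k(T_k,\theta)\ge1+c/\lambda_k.$$

*Proof.* We use the van Trees argument [16], with a Bhattacharyya-type second derivative added in (b). Let $p_\theta$ be the probability of the observations. Let $\mathbb E_\pi$ denote expectation when $\theta$ has density $\pi$.

(a) Take $\pi$ smooth on $U$, vanishing on its boundary, with $\int\|\nabla\pi\|^2/\pi<\infty$. Put $\Sigma=\nabla_\theta\ln(\pi p_\theta)$. Integration by parts gives $\mathbb E_\pi[(T_k-\theta)^\top\Sigma]=n$. Since the score is centered,

$$\mathbb E_\pi\|\Sigma\|^2_{\mathcal I_k^{-1}}=n+\mathbb E_\pi\|\nabla\ln\pi\|^2_{\mathcal I_k^{-1}}\le n+K/\lambda_k.$$

By Cauchy–Schwarz, $\int\mathcal R_k\,\pi\ge n^2/(n+K/\lambda_k)\ge n-K/\lambda_k$.

(b) Take $\phi_k=1$, $C=0$ and $f(x)\propto e^{-x^2/2}(2+\cos\omega x)$. This density is within a factor $3$ of the standard normal density, and it satisfies Assumptions 2 and 3 by the argument of Remark 2. Write $\mathcal I_k=kJ(\theta)$ and $r(\theta)=-f'(-\theta)/f(-\theta)$.

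With derivatives taken in $\theta$, put $S=p_\theta'/p_\theta$ and $B=p_\theta''/p_\theta=rS+\sum_{i\ne j}g_ig_j$. Both are centered, and

$$\mathbb E_\theta S^2=kJ,\qquad\mathbb E_\theta SB=kJr,\qquad\mathbb E_\theta B^2=2k(k-1)J^2+kJr^2.$$

Let $\pi\propto(1-\theta^2)^4$ on $[-1,1]$ and $w=-\pi r/(2J)$. Define

$$\Sigma=\frac{(\pi p_\theta)'+k^{-1}(wp_\theta)''}{\pi p_\theta}=S+\frac{\pi'}\pi+\frac{wB+2w'S+w''}{k\pi}.$$

Since $\pi$, $w$ and $w'$ vanish at $\pm1$, integration by parts gives $\mathbb E_\pi[(T_k-\theta)\Sigma]=1$. The fourth-order zeros of $\pi$ make all terms of $\Sigma^2$ integrable, and

$$\mathbb E_\pi\frac{\Sigma^2}{kJ}=1+\frac1k\int_{-1}^1\Big(4w'+\frac{\pi'^2}{J\pi}+2rw+\frac{2Jw^2}\pi\Big)d\theta+O(k^{-2})=1-\frac{c_\omega}k+O(k^{-2}),$$

where

$$c_\omega=\int_{-1}^1\frac1J\Big(\frac{\pi r^2}2-\frac{\pi'^2}\pi\Big)d\theta.$$

On $[-1,1]$, $J$ lies between two positive constants independent of $\omega$, while $|r(\theta)|\ge\omega|\sin\omega\theta|/3-1$. Hence $c_\omega>0$ for a large fixed $\omega$. Cauchy–Schwarz gives $\int\mathcal R_k\,\pi\ge1+c_\omega/k-O(k^{-2})$, and $\lambda_k=k+1$. ∎

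## V. Example

Let the noise be Gaussian and $\phi_k=[u_k,u_{k-1}]^\top$. Take $u_k=2$ when $k=2^{2^j}$ for some $j\ge1$, and $u_k=1$ otherwise. Only these rare pulses excite the direction $[1,-1]^\top$, so $\lambda_k$ has order $\ln\ln k$. Both (1) and the condition $\ln k=o(\lambda_k)$ of [6] fail.

Theorems 3 and 4 still give strong consistency. They also give, uniformly in $v\ne0$,

$$\mathbb E(v^\top\tilde\theta_k)^2=v^\top\mathcal I_k^{-1}v\,\big(1+O(1/\ln\ln k)\big).$$

For $v=[1,1]^\top$ and large $k$, we have $\mathcal I_k\ge ck\,vv^\top$. The static gain $\theta_1+\theta_2$ is therefore estimated with mean square error $O(1/k)$, although the other direction is barely excited.

## VI. Conclusion

For smooth noise and bounded deterministic regressors, one fixed-memory algorithm attains the Cramér–Rao bound whenever consistent identification is possible. It needs no prior bound on the parameter, and its relative remainder $O(1/\lambda_k)$ has the best order available in general.

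Two questions remain. The first is whether the same remainder can be reached with $O(n^2)$ or $O(n^3)$ storage. The second is which remainder is attainable under feedback, since Lemmas 3 and 5 rely on deterministic regressors.

## Appendix A. Lemmas and the proofs

*Proof of Lemma 1.* This is the elliptical potential counting argument; see [13, Exercise 19.3]. Take indices $i_1<\dots<i_m$ with $h_{i_l}\ge h$, and put $U_l=I_n+\sum_{j\le l}\phi_{i_j}\phi_{i_j}^\top\le V_{i_l}$. Then

$$h\le\phi_{i_l}^\top U_l^{-1}\phi_{i_l}=1-\frac{\det U_{l-1}}{\det U_l}\le\ln\frac{\det U_l}{\det U_{l-1}}.$$

Summing gives $mh\le n\ln(1+mM^2)$. The $m$-th largest $h_k$ is thus at most $n\ln(1+mM^2)/m$, so $\sum_kh_k^q<\infty$ for all $q>1$. Finally, $L_k\le K\lambda_k^\varepsilon\le Kh_k^{-\varepsilon}$ for any fixed $\varepsilon>0$ whenever $h_k>0$. ∎

*Proof of Lemma 2.* The usual least squares identity reads

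$$\|x_k\|_{V_k}^2-\|x_{k-1}\|_{V_{k-1}}^2=z_k^2-2z_k(\kappa_kz_k-\nu_k)+h_k(\kappa_kz_k-\nu_k)^2.$$

Since $\kappa_k\ge1$ and $\kappa_kh_k\le1/8$, the right side is at most

$$-\kappa_kz_k^2+\Big(\frac{z_k^2}4+4\nu_k^2\Big)+\frac{\kappa_kz_k^2+\nu_k^2}4\le-\frac{z_k^2}2+5\nu_k^2.$$

Summation proves the first claim. The second follows from $\phi_k^\top V_{k-1}^{-1}\phi_k=h_k/(1-h_k)\le2h_k$. ∎

*Proof of Lemma 3.* We use Dudley's tail bound [17, Theorem 8.1.6]. If a process has sub-Gaussian increments with respect to a metric with covering numbers $\mathsf N(\varepsilon)$, then with probability at least $1-2e^{-t}$ its oscillation is at most

$$K\Big(\int_0^\infty\sqrt{\ln\mathsf N(\varepsilon)}\,d\varepsilon+\sqrt t\,\mathrm{diam}\Big).$$

For $m\ge1$, let $\mathcal K_m=\{k\ge k_0:\lambda_k\le2^m\}$. This is a finite interval on which $\beta_k\le2m$. Fix $j\in\mathcal K_m$ and a column $v$ of $V_j^{1/2}$. For $k\ge j$, the numbers $q_k=v^\top Q_kv$ lie in $[0,K]$.

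On $\{k\in\mathcal K_m:k\ge j\}$, the process $m^{-r/2}v^\top x_k$ has sub-Gaussian increments for the pseudometric $K|q_k-q_l|^{1/2}$. Its covering numbers are at most $1+K\varepsilon^{-2}$, and its initial value is a linear form of bounded variance. Applying Dudley's bound to each of the $n$ columns gives

$$\mathbb P\Big\{\max_{k\in\mathcal K_m,\,k\ge j}\|x_k\|_{V_j}^2>tm^r\Big\}\le Ke^{-ct}.\tag{A.1}$$

The matrices $U_k=(V_k^{-1}+2^{-m}I_n)^{-1}$ are non-decreasing and satisfy $I_n/2\le U_k\le2^mI_n$. Partition $\mathcal K_m$ according to the value of $\lfloor\log_2\det U_k\rfloor$. This produces at most $Km$ intervals. On an interval starting at $j$, we have $U_k\ge U_j$ and $\det U_k\le2\det U_j$. Hence $U_k\le2U_j\le2V_j$.

By (A.1), $X_m=\max_{k\in\mathcal K_m}\|x_k\|_{U_k}^2$ satisfies $\mathbb P\{X_m>tm^r\}\le Kme^{-ct}$. A union bound over $m$ shows that $\sup_mX_m/(m^r\ln(m+1))$ has an exponential tail.

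Let $\mu$ be an eigenvalue of $V_k$ with unit eigenvector $v$, and choose $m$ with $2^{m-1}\le\mu<2^m$. Then $k\in\mathcal K_m$, and

$$\mu(v^\top x_k)^2\le2X_m\le Y(1+\ln\mu)^r\ln(2+\ln\mu).$$

Divide by $\mu$, respectively by $\sqrt\mu$, and sum over an orthonormal eigenbasis. Since $\mu\ge\lambda_k$, both claims follow. ∎

*Proof of Lemma 4.* Put $X_k=\sum_{i\le k}m_i$. Monotonicity of the norms gives

$$\|X_k\|_{(k)}^2\le\|X_{k-1}\|_{(k-1)}^2+2\langle X_{k-1},m_k\rangle_{(k)}+\|m_k\|_{(k)}^2.$$

The middle terms are martingale differences. Let $X^*=\max_{k\le l}\|X_k\|_{(k)}$ and $B^2=\sum_k\|m_k\|_{(k)}^2$. By Minkowski's inequality, $B$ has all moments finite. The Burkholder–Davis–Gundy and Hölder inequalities yield

$$\|X^*\|_{L^{2p}}^2\le K_p\|X^*\|_{L^{2p}}\|B\|_{L^{2p}}+\|B\|_{L^{2p}}^2.$$

Thus $\|X^*\|_{L^{2p}}$ is bounded independently of $l$. Let $l\to\infty$. ∎

## Appendix B. Other application of the linearized error process

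Without Assumption 3, the two convergence rates can still be obtained. Keep Step 1, and replace Steps 2 and 3 by the recursive least squares estimate

$$\check\theta_k=V_k^{-1}\sum_{i\le k}\phi_i\big[\tau_i+w_i(F(C-\tau_i)-s_i)\big],\qquad w_i=\min\{\beta_i,1/f(C-\tau_i)\}.$$

**Theorem B.1.** Under Assumptions 1 and 2, $\check\theta_k-\theta=O(\sqrt{\ln\ln\lambda_k/\lambda_k})$ almost surely, and $\mathbb E\|\check\theta_k-\theta\|^2=O(1/\lambda_k)$.

*Proof.* The bracket equals

$$t_i+\xi_i/f_i+(w_i-1/f_i)\xi_i+r_i,\qquad r_i=e_i+w_i\big(F(C-\tau_i)-F_i\big).$$

For $i>k_0$, treating $|e_i|\le1$ and $|e_i|>1$ separately gives $|w_i-1/f_i|\le K\beta_i|e_i|$ and $|r_i|\le K\beta_ie_i^2$.

Apply Lemma 4 to $\phi_i(w_i-1/f_i)\xi_i$ with the norms $\|\cdot\|_{V_k^{-1}}$, and apply (3) to $\sum_i\phi_ir_i$. By Theorem 1(b) and Lemma 1,

$$\|\check\theta_k-\theta-x_k\|_{V_k}\le Y,\qquad x_k=V_k^{-1}\sum_{i\le k}\phi_i\xi_i/f_i.$$

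The covariance of $x_k$ is at most $KV_k^{-1}$. For $j\le k$, that of $x_k-x_j$ is at most $K$ times

$$V_k^{-1}(V_k-V_j)V_k^{-1}+(V_j^{-1}-V_k^{-1})V_j(V_j^{-1}-V_k^{-1})=V_j^{-1}-V_k^{-1}.$$

The first covariance bound gives the mean square rate. Lemma 3 with $r=0$ gives the almost sure rate. ∎
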